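# Exponential Periods and Convergence Times in Discrete Richman-bidding Scoring Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Patel and Rai (2020) studied the unitary bidding game, in which a heap is auctioned one pebble at a time. They proved that its outcomes have period 2 from a heap size quadratic in the total budget $\mathrm{TB}$, and they isolated a class $\mathcal U$ of rulesets with a unique equilibrium. We determine how far their periodicity results extend to *modular* rulesets in $\mathcal U$. These are one-heap cumulative games whose subtraction set depends, for large heaps, only on the heap size modulo a constant. For each such ruleset, the period and the convergence time are at most $2^{O(\mathrm{TB})}$. This is tight: for two fixed rulesets, with at most four moves from any heap, the period of one and the convergence time of the other are at least $2^{\mathrm{TB}/2}$ for every even $\mathrm{TB}\ge4$. The construction uses the budget partitions as the tape of a Turing machine. It also gives a fixed modular ruleset whose outcome problem, with binary input, is EXPTIME-complete, and it shows that quadratic convergence along even budgets is undecidable for modular rulesets in $\mathcal U$.

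## 1 Introduction

Imagine that you hold four dollars and a tie-breaking marker, and that your opponent holds nothing. The pebbles of a heap are auctioned one by one. The winner of each auction pays the loser, and whoever wins a tie also gives up the marker. With three pebbles you can take them all, by bidding 0, then 1, then 2. A larger heap does not help you: your lead is 2 from four pebbles, 3 from five, 2 from six, and so on. With more money in the game the pattern takes longer to appear, but by [9] the wait is at most quadratic in the total budget.

Now let the winner of an auction choose among a few amounts to remove, from a menu that repeats periodically with the heap size. The score is still the difference between the numbers of pebbles collected. Suppose also that the marker is never a burden and is never worth more than a dollar. Must a pattern still appear after a polynomial wait?

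We show that it need not. One fixed menu can make the table of outcomes carry out a prescribed computation, with one cell of memory for every two dollars in the game.

### 1.1 Related Work

Richman bidding was introduced in [11], and its discrete form by Develin and Payne [7]. Cumulative Subtraction was studied under alternating play in [5]. Larsson, Patel and Rai [9] combined the two into Bidding Cumulative Subtraction (BCS). They proved that a monotonicity property $\mathcal U$ gives a unique equilibrium (their Theorem 3). For the subtraction set $\{1\}$ they proved eventual period 2 and convergence within $O(\mathrm{TB}^2)$ heaps (their Theorems 25 and 28), and they asked about periodicity for richer subtraction rules.

The closest precedent for our construction is due to Larsson and Wästlund [10]. They simulate cellular automata by alternating-play games on two heaps, one for time and one for the tape, with rules that depend on the time heap modulo a constant. We borrow the word "modular" and the idea of placing the gates of a circuit on residue classes. Gurvich and Vyalyi [8] built on this to obtain fixed subtraction games on several heaps that need exponential time to solve. We use their device of running one machine on all inputs. Our games have one heap, and we cannot prescribe any initial contents for the tape.

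Other related lower bounds let the game vary. Miklós and Post [12] obtain periods superpolynomial in the largest move by prescribing initial outcomes. Balaji et al. [4] prove that finite-horizon value iteration is EXPTIME-complete when a Markov decision process is part of the input. In our exponential bounds and our completeness result the ruleset is fixed. For determinacy and thresholds in discrete bidding games of infinite duration, see [1, 3].

Lemma 2 below is a scoring counterpart of the threshold recursion in [7, Theorem 3.7]. The counting recursion in Lemma 9 is a relative of the pile-halving process of [2] and the liar machine of [6]. All the facts about bidding games that we use are proved here.

### 1.2 Our Contribution

Section 2 describes the equilibrium of a heap game in $\mathcal U$ as a sorted list. From this we deduce that modular rulesets in $\mathcal U$ have period and convergence time $2^{O(\mathrm{TB})}$ (Theorem 6).

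Our main result is that both bounds are attained, up to the constant in the exponent, for every even $\mathrm{TB}\ge4$ (Theorem 7). So property $\mathcal U$ and a finite rule imply neither a bounded period nor polynomial convergence. The same construction gives an EXPTIME-complete modular ruleset, and shows that no algorithm separates quadratic from exponential convergence along even budgets (Theorem 8).

The construction has three parts. First, the limiting outcomes of the unitary game form a staircase with one step per dollar (Section 3.1). Next, small deviations from this staircase store bits, which suitable moves combine and shift (Sections 3.2 and 3.3). Finally, two signals that survive the formation of the staircase let us clear the tape and start a machine exactly once (Section 3.4).

## 2 Equilibrium properties

A *heap ruleset* assigns a set $S(x)\subseteq\{1,\dots,x\}$ to each heap size $x\ge0$. Write $n=\mathrm{TB}$. Left has $p$ dollars, Right has $n-p$, and one of them has the marker. The game ends if $S(x)=\varnothing$. Otherwise each player bids any integer from 0 up to their budget. The higher bidder wins and pays that bid to the opponent. In a tie the marker holder wins, and passes on the marker with the payment. The winner then removes some $s\in S(x)$ pebbles. Left maximizes, and Right minimizes, the number of pebbles Left collects minus the number Right collects.

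**Definition 1 (Outcome and Property $\mathcal U$).** Let $\hat\nu_p(x)$ and $\nu_p(x)$ be the maximin values, in pure strategies, when Left has $p$ dollars with and without the marker, respectively. The *outcome* of $x$ is
$$o(x)=\big(\nu_0(x),\hat\nu_0(x),\nu_1(x),\hat\nu_1(x),\dots,\nu_n(x),\hat\nu_n(x)\big).$$
The ruleset is *in $\mathcal U$* for the total budget $n$ if $o(x)$ is nondecreasing for every $x$.

This restates the three conditions of [9, Definition 2]. Wherever maximin equals minimax, exchanging the players gives $\nu_p=-\hat\nu_{n-p}$. For a nonterminal heap $x$ put
$$a_p=\max_{s\in S(x)}\big(\nu_p(x-s)+s\big),\qquad b_p=\min_{s\in S(x)}\big(\hat\nu_p(x-s)-s\big),$$
with $a_p=-\infty$ for $p<0$ and $b_p=+\infty$ for $p>n$.

**Lemma 2 (Merge).** *Suppose that at all heaps smaller than $x$ the outcome is nondecreasing and maximin equals minimax. Then $o(x)$ is nondecreasing if and only if $b_p\le a_p$ for $0\le p\le n$. In that case maximin equals minimax at $x$, the outcome $o(x)$ is the sorted list of $a_0,\dots,a_n,b_0,\dots,b_n$, and*
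$$\min(a_p,b_{p+1})\le\hat\nu_p(x)\le a_p,\qquad \hat\nu_p(x)\le\max(a_{p-1},b_{p+1}),\tag{1}$$
$$b_p\le\nu_p(x)\le\max(a_{p-1},b_p).\tag{2}$$

*Proof.* Both sequences $a$ and $b$ are nondecreasing. Let Left have the marker, and let the bids of Left and Right be $\ell$ and $r$. A tie is worth $a_{p-\ell}$, and a win for Right is worth $b_{p+r}$. A strict win for Left is worth between $a_{p-\ell}$ and $a_{p-\ell+1}$, by the ordering of the earlier outcomes. Hence:

- by bidding $\ell$, Left secures at least $\min(a_{p-\ell},b_{p+\ell+1})$;
- by bidding $r$, Right concedes at most $\max(a_{p-r},b_{p+r})$.

The bids $\ell=0$, $r=0$ and $r=1$ give (1), whose last part is trivial for $p=n$. The same bounds with the players exchanged give (2). In particular, $a_p<b_p$ would imply $\hat\nu_p(x)<\nu_p(x)$.

Now suppose that $b_p\le a_p$ for all $p$. Merge the two sequences into $c_0\le\dots\le c_{2n+1}$, keeping each in its order and placing $b_p$ before $a_p$. The first $2p+1$ entries consist of $p-\ell$ terms of $a$ and $p+\ell+1$ terms of $b$, for some $0\le\ell\le p$. Thus $c_{2p+1}=\min(a_{p-\ell},b_{p+\ell+1})$. The first $2p+2$ entries consist of $p+1-r$ terms of $a$ and $p+1+r$ terms of $b$, for some $0\le r\le n-p$. Thus $c_{2p+1}=\max(a_{p-r},b_{p+r})$.

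These two bids form a saddle point of value $\hat\nu_p(x)=c_{2p+1}$. Since $a_p=-b_{n-p}$, the list is symmetric about 0. Exchanging the players gives $\nu_p(x)=-c_{2(n-p)+1}=c_{2p}$. ∎

**Example 3.** Membership in $\mathcal U$ has to be checked, even though every move scores for the mover (compare [9, Conjecture 7]). Let $S(3)=\{1\}$, $S(2)=\{2\}$ and $\mathrm{TB}=0$. Then $\hat\nu_0(3)=-1<1=\nu_0(3)$.

**Lemma 4 (Bounded Outcome).** *If a heap ruleset is in $\mathcal U$ and all its moves are at most $\bar s$, then all entries of $o(x)$ have absolute value at most $(2n+1)\bar s$.*

*Proof.* We prove $\nu_p(x)+\hat\nu_p(x)\le4p\bar s$ by induction on $x$. This implies $\nu_p(x)\le2p\bar s$. Terminal heaps are trivial. Otherwise let the move $s$ attain $a_p$, so that $\hat\nu_p(x)\le\nu_p(x-s)+s$.

If $\nu_p(x)\le b_p$, then $\nu_p(x)\le\hat\nu_p(x-s)-s$, and we add the two inequalities. If not, (2) gives $p\ge1$ and $\nu_p(x)\le a_{p-1}\le(2p-1)\bar s$, while $\hat\nu_p(x)\le(2p+1)\bar s$. This completes the induction. Finally, $\hat\nu_n(x)\le a_n\le(2n+1)\bar s$, and $o(x)$ is symmetric about 0. ∎

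## 3 Modular Bidding Cumulative Subtraction

**Definition 5 (Modular Ruleset).** A heap ruleset is *modular*, with modulus $m$, if $S(x+m)=S(x)$ for all $x\ge x_0$. It is specified by $m$, $x_0$ and the sets $S(x)$ with $x<x_0+m$. For a given $\mathrm{TB}$, its *period* is the least $\pi\ge1$ such that $o(x+\pi)=o(x)$ for all large $x$. Its *convergence time* is the least heap size from which this equality holds.

BCS with a finite subtraction set has modulus 1. In the following theorems, implied constants depend only on the ruleset.

**Theorem 6 (Upper Bound).** *Fix a modular ruleset. For every $\mathrm{TB}\ge1$ for which it is in $\mathcal U$, its period and convergence time are at most $2^{O(\mathrm{TB})}$.*

*Proof.* The moves are bounded by some $\bar s$. By Lemma 4, each outcome is a nondecreasing integer vector of length $2n+2$ with entries in $[-(2n+1)\bar s,(2n+1)\bar s]$. There are at most $2^{(2n+2)(2\bar s+1)}$ such vectors. For $x\ge x_0$, the residue of $x$ and the preceding $\bar s$ outcomes determine $o(x)$. Apply the pigeonhole principle. ∎

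Call a modular ruleset *admissible* if it has at most four moves from each heap and is in $\mathcal U$ for every total budget. The rest of the paper proves the next two theorems.

**Theorem 7 (Exponential Lower Bounds).** *There are two admissible rulesets such that, for every even $\mathrm{TB}\ge4$:*

1. *the period of the first is a multiple of $2^{\mathrm{TB}/2+1}$;*
2. *the period of the second divides its modulus, but its convergence time is at least $2^{\mathrm{TB}/2}$.*

**Theorem 8 (Hardness).**

1. *There is an admissible ruleset for which it is EXPTIME-complete to decide, given $\mathrm{TB},x,p,c$ in binary, whether $\hat\nu_p(x)>c$.*
2. *From a Turing machine $Z$ one can compute an admissible ruleset with the following properties for even $\mathrm{TB}\ge4$. Its period divides its modulus. Its convergence time is $O(\mathrm{TB}^2)$ if $Z$ halts on the empty input, and at least $2^{\mathrm{TB}/2}$ otherwise. Hence quadratic convergence along even budgets is undecidable.*

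### 3.1 Unitary Games

Unless stated otherwise, from now on $\mathrm{TB}=2k$ with $k\ge2$. The *cell* $d\in\{-k,\dots,k\}$ is the budget partition in which Left has $k+d$ dollars. Given a scale $W\ge1$, we measure values against a staircase:
$$\varphi_d(x)=\hat\nu_{k+d}(x)-dW,\qquad\text{so that}\qquad \nu_{k+d}(x)=dW-\varphi_{-d}(x).$$
Put
$$\alpha_d(x)=\max_{s\in S(x)}\big(s-\varphi_{-d}(x-s)\big),\qquad \beta_d(x)=\min_{s\in S(x)}\big(W-s+\varphi_{d+1}(x-s)\big),$$
with $\alpha_{-k-1}=-\infty$ and $\beta_k=+\infty$. For a ruleset in $\mathcal U$, (1) becomes
$$\min(\alpha_d,\beta_d)\le\varphi_d\le\alpha_d,\tag{3}$$
$$\varphi_d\le\max(\alpha_{d-1}-W,\ \beta_d).\tag{4}$$

The *unitary game* has $S(t)=\{1\}$ for $t\ge1$. For this game we take $W=1$ and write $e_d(t)$ for $\varphi_d(t)$. A score from heap $t$ has the parity of $t$, so $e_d(t)\equiv t+d\pmod2$.

We need the limit of $e_d$, and also the order in which the cells reach it. Part (i) below is essentially in [9], and the limit in (iii) is the one predicted for even budgets by [9, Conjecture 29].

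**Lemma 9 (Staircase).**

*(i) For every total budget the unitary game is in $\mathcal U$. The difference $\hat\nu_p-\nu_p$ is always 0 or 2, and it is 0 at one or both of any two consecutive heaps.*

*(ii) For $0\le d\le k$ and all $t$, we have $e_{-d}(t)\ge0$ and $e_d(t)\le1$.*

*(iii) There is an integer $T$ with $2k+1\le T\le2(k+1)^2+1$ such that, for $1\le d\le k$,*
$$e_d(t)\le0\ \text{ if }t<T-d,\qquad e_d(t),\,e_{-d}(t)\in\{0,1\}\ \text{ if }t\ge T-d-1.$$

*Proof.* (i) Suppose that the difference at heap $t$ is $\Delta\in\{0,2\}$. At heap $t+1$ we have $a_p-b_p=2-\Delta\ge0$, so Lemma 2 applies. By (1) and (2), the new difference is an even number between 0 and $2-\Delta$.

(ii) For $j\ge1$ with $j\equiv t\pmod2$, let $N_t(j)$ count the entries of $o(t)$ that are at least $j$. Symmetry gives $N_t(1)=2k+1$ for odd $t$. Among the last $N$ entries of an outcome, $\lfloor N/2\rfloor$ are values of $\nu$ and $\lceil N/2\rceil$ are values of $\hat\nu$. So Lemma 2 gives
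$$N_{t+1}(j)=\lfloor N_t(j-1)/2\rfloor+\lceil N_t(j+1)/2\rceil\qquad(j\ge2).\tag{5}$$
This recursion is monotone, it starts from $N_0=0$, and $N^*(j)=\max(0,2k+3-2j)$ is a stationary solution. By induction,
$$N_t(j)\le N_{t+2}(j)\le N^*(j).$$
The values $\hat\nu_{k+d}$ and $\nu_{k+d}$ are entries number $2(k-d)+1$ and $2(k-d)+2$ from the end. For $d\ge0$, the bound $N_t\le N^*$ therefore gives $\hat\nu_{k+d}\le d+1$ and $\nu_{k+d}\le d$, which is (ii).

(iii) Let $N(j)$ be the limit of $N_t(j)$ along $t\equiv j$. It is a stationary solution of (5), so $\lfloor N(j)/2\rfloor-\lceil N(j+1)/2\rceil$ does not depend on $j\ge1$. This difference is 0 for large $j$, hence for all $j$. It follows that $N(j+1)\ge N(j)-2$, and so $N=N^*$. Along even $t$, the sum of the counts increases strictly until the limit is reached, and it is at most $(k+1)^2$. Thus the limit is reached by $t=2(k+1)^2$.

Let $1\le d\le k$. By the monotonicity of the counts, each of the equalities $e_d(t)=1$ and $e_{-d}(t)=0$ persists from $t$ to $t+2$. The first holds for some $t$, because $N(d+1)=2(k-d)+1$. Let $t_d$ be the least such $t$. For the unitary game, (3) and (4) read, for every cell $d$,
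$$\min\big(1-e_{-d}(t-1),\,e_{d+1}(t-1)\big)\le e_d(t)\le1-e_{-d}(t-1),\tag{6}$$
$$e_d(t)\le\max\big(-e_{1-d}(t-1),\,e_{d+1}(t-1)\big).\tag{7}$$

We claim that $t_d=t_{d+1}+1$ for $1\le d<k$. By (7) and (ii), $t_d\ge t_{d+1}+1$.

For the converse, let $t'$ be the first heap with $e_{-d-1}(t')=0$. Then $1\le t'<t_{d+1}$, by the upper bound in (6). Apply the lower bound in (6) to cell $-d-1$ at heap $t'$. Its first term $1-e_{d+1}(t'-1)$ is positive, so $e_{-d}(t'-1)=0$. Both $t'-1$ and $t_{d+1}$ have the parity of $d$, so persistence gives $e_{-d}(t_{d+1})=0$. Now (6) gives $e_d(t_{d+1}+1)=1$, proving the claim.

Put $T=t_1+1$, so that $t_d=T-d$. The bounds on $T$ follow from $t_k\ge k+1$ and $t_1\le2(k+1)^2$. The first assertion of (iii) is the definition of $t_d$. For the second, let $t\ge t_d-1$. If $t+d$ is odd, then $e_d(t)=1$. If $t+d$ is even, then $e_d(t+1)=1$, so $e_{-d}(t)=0$ by (6) and (ii). In both cases the assertion follows from (ii) and the identity $e_d+e_{-d}=\hat\nu_{k+d}-\nu_{k+d}\in\{0,2\}$. ∎

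### 3.2 A Ruleset for a Program

A *signal* is a function $u:\{-k,\dots,k\}\to\{0,1\}$. We use the constant signal 1, the pointwise conjunction $u\wedge v$, and the two operations
$$u^*(d)=1-u(-d),\qquad(\sigma u)(d)=\begin{cases}u(d+1),&d<k,\\1,&d=k.\end{cases}$$
From these we obtain the constant $0=1^*$, the disjunction $u\vee v=(u^*\wedge v^*)^*$, and the opposite shift $\sigma^-u=(\sigma(u^*))^*$. The last of these equals $u(d-1)$ at $d>-k$, and 0 at $d=-k$. We do not have pointwise negation.

**Definition 10 (Program).** A *program* consists of finitely many *registers* $R$, each holding a signal and each with an update $R'$ expressed in the registers by the above operations. It includes two registers with updates
$$M'=M,\qquad G'=\sigma G.$$
A *run* is a sequence of states related by simultaneous updates. A state is *primed* if $M(-d)=1$ and $M(d)=0$ for all $d\ge1$, and $G(d)=0$ for at least one $d\ge1$.

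A program does not depend on $k$. In a primed state, the other registers are arbitrary.

**Proposition 11 (Simulation).** *From a program one can compute an admissible ruleset with modulus $m$, a scale $W$, and integers $0\le x_R<m$ and $\rho_R$ for each register $R$, with the following property. For every $k\ge2$ there is $j_0$, with $0\le j_0\le2(k+1)^2$, such that:*

*(a) for $j=j_0,j_0+1,\dots$, the signals*
$$R_j(d)=1\iff\hat\nu_{k+d}(x_R+jm)>dW+\rho_R$$
*form a run that starts in a primed state;*

*(b) if this run is constant from $j_1\ge j_0$ on, then $o(x+m)=o(x)$ for all $x\ge(j_1+2)m$.*

We describe the ruleset here and prove the proposition in Section 3.3.

**The circuit.** Write the updates as one circuit with layers $0,\dots,L-1$. Each gate reads the preceding layer, and layer 0 reads the last layer of the previous update. A gate is a conjunction of at most two inputs, a star, or a shift $\sigma$. A conjunction of one input is a *copy*. By inserting copies, arrange that:

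- $L$ is even and $L\ge4$;
- the last two layers consist of copies;
- no shift reads a shift;
- $M$ passes through copies only;
- $G$ passes through a shift in layer 0, and through copies elsewhere.

Number the gates $1,\dots,J$, and put $Q=8J+8$, $W=12Q$ and $m=LW$. *Block* $t$ consists of the heaps from $tW$ to $(t+1)W-1$. It will represent layer $t\bmod L$. *Round* $j$ consists of the blocks $jL,\dots,jL+L-1$.

**Reference heaps.** Put $S(x)=\{W\}$ if $x\equiv0\pmod4$ and $x\ge W$, and also if $x\equiv2\pmod4$ and $x\ge2W$. All other even heaps are terminal. Thus an even heap in block $t$ is a unitary game with its scores multiplied by $W$. Its *unitary size* is $t$ in the first residue class and $\max(t-1,0)$ in the second.

**Gate heaps.** Consider gate number $g$ in layer $t\bmod L$, and put $\varepsilon=4g$, so that $2\varepsilon<Q$. This gate occupies a chain of heaps $x=tW+3+\text{offset}$, each with a *radius* $\rho(x)$.

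| Gate | (offset; radius) along the chain |
|---|---|
| conjunction | $(3Q+\varepsilon;\ 3Q+\varepsilon),\quad(9Q+\varepsilon;\ 3Q-\varepsilon)$ |
| star | $(2Q+\varepsilon;\ 2Q+\varepsilon),\quad(6Q+2\varepsilon;\ 2Q),\quad(10Q+\varepsilon;\ 2Q-\varepsilon)$ |
| shift | $(8Q+\varepsilon;\ 4Q-\varepsilon)$ |

These heaps are distinct, lie in block $t$, and are congruent to 3 modulo 4. Each radius is a positive multiple of 4 and is less than $W/3$.

The *inputs* of the first heap in a chain are the last heaps of the gates that it reads, in block $t-1$. In block 0 these inputs are omitted. Each later heap in a chain has its predecessor as its only input. We call the heap of a shift a *shifter*, and every other gate heap an *inverter*. With $\rho=\rho(x)$, define
$$S(x)=\{x-y:y\text{ is an input of }x\}\ \cup\ \begin{cases}\{\rho-3,\rho-1\},&x\text{ an inverter},\\\{\rho+1,\rho+3\},&x\text{ a shifter}.\end{cases}$$
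All remaining odd heaps are terminal. We have $|S(x)|\le4$ for all $x$, and $S(x+m)=S(x)$ for $x\ge2W$.

In the table, the offset and radius of the last heap of each chain sum to $W$. Reading off the distances, for an input $y$ of $x$ we get
$$x-y=\rho(x)+\rho(y)<2W/3\qquad(x\text{ an inverter}),\tag{8}$$
$$x-y=W-\rho(x)+\rho(y)<W\qquad(x\text{ a shifter}).\tag{9}$$
In (9) we used $\rho(y)<3Q<\rho(x)$, which holds because no shift reads a shift.

The other two moves from a gate heap in block $t$ lead to even heaps of the same block, of unitary sizes $t$ and $\max(t-1,0)$. We call these its *references*. For an inverter, the move $\rho-1$ leads to the reference of unitary size $t$.

Every play from a gate heap ends at an even heap, so its score is odd. Hence $\varphi_d(x)$ is odd and never equals $\rho(x)$. The *signal of $x$* is defined by
$$u_x(d)=1\iff\varphi_d(x)>\rho(x).$$

### 3.3 Property $\mathcal U$ and the Gates

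**Lemma 12 (Admissibility).** *The ruleset is in $\mathcal U$ for every total budget.*

*Proof.* We use induction on the heap. Terminal heaps are trivial, and Lemma 9(i) covers the even heaps. For a gate heap $x$ and a budget $p$, Lemma 9(i) provides a reference $x-s$ at which $\nu_p=\hat\nu_p$. Then
$$b_p\le\hat\nu_p(x-s)-s\le\nu_p(x-s)+s\le a_p,$$
and Lemma 2 applies. ∎

**Lemma 13 (Nonnegativity).** *Let $x$ be a gate heap or an even heap in block $t$. Then $\varphi_d(x)\ge0$ if $d\le0$, and also if $d\ge1$ and $t\ge T-d$.*

*Proof.* For even heaps this is Lemma 9. For $d=0$ it follows from $\hat\nu_k\ge\nu_k=-\hat\nu_k$. For a gate heap and $d\ne0$, we use induction on $x$ and the lower bound in (3).

Some reference has $\varphi_{-d}\le0$. For $d<0$ this follows from Lemma 9(ii) and parity, or directly if $t=0$. For $d>0$ it follows from Lemma 9(iii) and parity. Hence $\alpha_d(x)\ge0$.

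If $d<k$, every option of $x$ lies in block $t$ or $t-1$, so it has $\varphi_{d+1}\ge0$ by induction. All moves are at most $W$. Hence $\beta_d(x)\ge0$. ∎

Once the staircase is complete, the gates work exactly.

**Lemma 14 (Late Gates).** *In blocks $t\ge T$, an inverter $x$ has $u_x=\big(\bigwedge_yu_y\big)^*$, where $y$ ranges over its inputs, and a shifter has $u_x=\sigma u_y$. Thus every chain computes its gate. Moreover, after two consecutive copies in such blocks, the last heap has $\varphi_d=\rho\pm1$ in every cell.*

*Proof.* By Lemma 13, all options of $x$ have $\varphi\ge0$ in all cells. So $\alpha_{d-1}-W\le0\le\beta_d$, and (3) and (4) give
$$\varphi_d(x)=\min(\alpha_d(x),\beta_d(x)).$$
By Lemma 9, a reference has $\varphi_{\pm d}=0$ if its unitary size has the parity of $d$, and $\varphi_{\pm d}=W$ otherwise.

Let $x$ be a shifter of radius $\rho$. A reference gives $\alpha_d\ge\rho+1$. Each reference contributes at least $W-\rho-3>\rho$ to the minimum $\beta_d$. By (9), the input contributes $\rho-\rho(y)+\varphi_{d+1}(y)$. Thus $u_x(d)=u_y(d+1)$ for $d<k$, and $u_x(k)=1$.

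Let $x$ be an inverter, and write $\delta_d=\varphi_d-\rho$ for each gate heap. By (8), we have $\beta_d>W/3>\rho(x)$ and
$$\delta_d(x)=\min\Big(\beta_d-\rho(x),\ \max\big(\{-\eta\}\cup\{-\delta_{-d}(y):y\text{ an input}\}\big)\Big),\tag{10}$$
where $\eta=1$ if $d\equiv t\pmod2$, and $\eta=3$ otherwise. So $u_x(d)=1$ exactly when some input has $u_y(-d)=0$.

It remains to prove the last assertion. For an inverter with one input, (10) gives three facts:

- $\delta_{-d}(y)\ge-1$ implies $\delta_d(x)\le1$;
- $\delta_{-d}(y)\le1$ implies $\delta_d(x)\ge-1$;
- $d\equiv t\pmod2$ implies $\delta_d(x)\ge-1$.

A copy consists of two such inverters, and $\delta_d$ is odd. So a copy preserves $|\delta_d|=1$, and it forces $|\delta_d|=1$ when $d\equiv t$. Two consecutive blocks cover both parities. ∎

Before block $T$ we have no exact formula. Some implications remain valid, however, and they are enough to prime the program.

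**Lemma 15 (Early Gates).** *Let $1\le d\le k$, and let $x$ be a gate heap with exactly one input $y$, in any block $t$. If $x$ is an inverter, then:*

*(a) $u_y(-d)=1$ implies $u_x(d)=0$;*

*(b) $u_y(d)=0$ implies $u_x(-d)=1$;*

*(c) $1\le t<T-d$ implies $u_x(-d)=1$.*

*If $x$ is a shifter and $d<k$, then:*

*(d) $u_y(d+1)=0$ implies $u_x(d)=0$.*

*Proof.* By Lemma 13, all options of $x$ have $\varphi_{-d}\ge0$ and $\varphi_{1-d}\ge0$.

In (a), the references contribute at most $\rho(x)-1$ to $\alpha_d(x)$. The input contributes less than $\rho(x)$, by (8). Now use the upper bound in (3).

In (b) and (c), we have $\beta_{-d}(x)>W/3>\rho(x)$. By (3) it suffices to show that $\alpha_{-d}(x)>\rho(x)$. In (b), the input gives this, by (8). In (c), both references have $\varphi_d\le0$ by Lemma 9(iii). By parity, one of them has $\varphi_d\le-W$, so $\alpha_{-d}(x)>W$.

In (d), we have $\alpha_{d-1}(x)\le W$, and $\beta_d(x)<\rho(x)$ by (9). Apply (4). ∎

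*Proof of Proposition 11.* The ruleset is admissible by Lemma 12. Let $x_R$ be the last heap of the output gate for $R$ in round 0, and put $\rho_R=\rho(x_R)$. Put $j_0=\lceil T/L\rceil-1$. All blocks after round $j_0$ have index at least $T$, so Lemma 14 shows that the signals from round $j_0$ on form a run. We check that its first state is primed.

The first heap on the path of $M$ lies in block 0. It has two moves, both smaller than its radius $\rho$ and both to terminal heaps. Its values therefore lie between $-\rho$ and $\rho$. Since $W>2\rho$, its signal is 0 at positive cells and 1 at negative cells. Lemma 15(a,b) carries this pattern through every later inverter on the path.

For $G$, recall that $T\ge5$. Choose $t\in\{T-4,T-3\}$ not divisible by $L$. In block $t$, the register $G$ passes through a copy. By Lemma 15(c) and then (a), the output of this copy is 0 at cell 2. Later copies preserve a zero at a positive cell, by (b) and (a).

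Any shift of $G$ after block $t$, up to the end of round $j_0$, occurs in a block whose index is a multiple of $L$ between $T-3$ and $T-1$. There is at most one such block. By Lemma 15(d), $G$ still has a zero at cell 1 or cell 2 at the end of round $j_0$. This proves (a).

For (b), the last assertion of Lemma 14 shows that, in rounds $j>j_0$, the signal $R_j$ determines the whole outcome of the heap $x_R+jm$. These outcomes are therefore the same in all rounds $j\ge j_1+1$. The even heaps in these rounds have period $2W$, which divides $m$. Every gate outcome in a round is determined by the even heaps of that round and the output heaps of the preceding round. This proves (b). ∎

### 3.4 The Budget as a Tape

A primed state tells us almost nothing about the registers. We now show that this little suffices to start a computation.

**Definition 16 (Process).** Let $\Sigma$ be a finite alphabet whose letters may carry the flags *first* and *last*, and let $\square\notin\Sigma$ be a blank. A *word* $w$ has letters in cells $0,\dots,|w|-1$, where $|w|\ge1$, and blanks at all other integers. Exactly its first letter is flagged first, and exactly its last letter is flagged last. A *process* is a sequence of words $w_1,w_2,\dots$ of nondecreasing lengths, with $|w_1|=|w_2|=1$, such that
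$$w_{i+1}(d)=F\big(w_i(d-1),w_i(d),w_i(d+1)\big)$$
for a fixed function $F$ with $F(\square,\square,\cdot)=\square$. Let $\tau(k)$ be the first $i$ with $|w_i|=k+1$, or $\infty$ if there is none.

Note that $|w_i|\le i-1$ for $i\ge2$. A Turing machine on an initially empty one-way tape gives a process: record the head and its state in the scanned letter, and begin with an idle step.

The program for a process has registers $M,G,P,K$, and a register $X_\lambda$ for each $\lambda\in\Sigma$. The registers $X_\lambda$ *encode* $w$ on a set of cells if, on those cells, $X_\lambda(d)=1$ exactly when $w(d)=\lambda$.

A *window* is a triple $(\lambda^-,\lambda^0,\lambda^+)$ that occurs at consecutive cells of some word. Define
$$\Phi_\lambda=\bigvee\ \big(\sigma^-X_{\lambda^-}\wedge X_{\lambda^0}\wedge\sigma X_{\lambda^+}\big),$$
where the disjunction is over windows that $F$ maps to $\lambda$, and factors indexed by a blank are omitted. Every term keeps its first or its second factor.

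If the nonblank entries of such a window match a word around a cell, then its blank entries match too, because the flags locate the ends of the word. So the signals $\Phi_\lambda$ perform one step of the process, except possibly at cell $k$, where $\sigma$ supplies a 1.

Put $H=M\vee M^*$. Put $E_\lambda=H\wedge G^*$ if $\lambda$ is the letter of $w_1$, and $E_\lambda=0$ otherwise. The updates are
$$\begin{aligned}
P'&=(H\vee\sigma^-P)\wedge\sigma G,\\
X_\lambda'&=\big(P\wedge P'\wedge(\Phi_\lambda\vee K)\big)\vee E_\lambda,\\
K'&=P\wedge P'\wedge\sigma K\wedge\textstyle\bigvee_\lambda X_\lambda .
\end{aligned}$$
Here $P'$ abbreviates the expression in the first line. The register $P$ clears the tape outward from cell 0, the term $E_\lambda$ writes the first letter, and $K$ freezes the run when the tape is full.

**Lemma 17 (Tape).** *Consider a run from a primed state, and write $\tau=\tau(k)$. Number its steps so that it starts at step $-d_0$, where $d_0\in\{1,\dots,k\}$ is the largest zero of $G$ in that state.*

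*(a) At each step $1\le i\le\tau$, on the cells $|d|\le i$, the registers $X_\lambda$ encode $w_i$ and $K=0$.*

*(b) If $\tau<\infty$, then $K(k)$ is 0 at step $\tau$ and 1 at all later steps. The run is constant from step $\tau+k+2$.*

*(c) If $F$ ignores its third argument and $K$ is deleted from the program, then the encoding in (a) holds for all $i\ge1$.*

*Proof.* In this proof, the subscript $i$ denotes the step. At all steps, $H$ is the indicator of $d\le0$. The largest zero of $G$ moves down one cell per step, so
$$G_i(d)=1\quad(d>-i),\qquad G_i(-i)=0\quad(-d_0\le i\le k).$$
Hence, at step 0, the signal $H\wedge G^*$ is the indicator of cell 0. At every later step it vanishes.

For $i\ge0$ and $d\le0$ we have $P_i(d)=G_i(d)$. For $i\ge1$ and $d>0$ we have $P_i(d)=P_{i-1}(d-1)$. By induction, for $i\ge0$,
$$P_i(d)=1\ \text{ if }|d|<i,\qquad P_i(d)=0\ \text{ if }|d|=i.\tag{11}$$

(a) By (11), $P_0\wedge P_1$ vanishes on the cells $|d|\le1$. On these cells, step 1 contains only the letter written by $E_\lambda$. This is the case $i=1$.

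Suppose that the claim holds at a step $i<\tau$. On the cells $|d|\in\{i,i+1\}$, the factor $P_i\wedge P_{i+1}$ is 0. This gives the correct result, because $|w_{i+1}|\le i$. On the cells $|d|<i$ this factor is 1, and the updates of $X_\lambda$ and $K$ read only cells covered by the hypothesis.

If cell $k$ is among these cells, it is blank in $w_i$. Then $K'(k)=0$, and a term of $\Phi_\lambda$ can be true there only if it comes from a window $(\lambda^-,\square,\square)$. Such a term has no factor with $\sigma$. The claim follows at step $i+1$.

(b) We have $\tau\ge k+2$. From step $\tau$ on, $P$ and $G$ are identically 1. The updates of $X_\lambda$ are monotone in these registers and in $K$, and $\sigma$ supplies a 1 at cell $k$. By induction, $X_\lambda(d)=1$ whenever $0\le d\le k$ and $w_i(d)=\lambda$. So $\bigvee_\lambda X_\lambda=1$ on the cells $0,\dots,k$ from then on.

At negative cells, $K$ and all $X_\lambda$ stay 0, since each term of their updates has a factor $X_\mu$ or $K$ read at the same or the preceding cell. On the cells $0,\dots,k$ we have $K'=\sigma K$. Thus $K(k)=1$ from step $\tau+1$, and $K$ fills these cells by step $\tau+k+1$. One step later every $X_\lambda$ fills them too, and nothing changes afterwards.

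(c) Repeat the induction in (a). At cell $k$, any true term matches the actual word in its first two entries. These entries determine the value of $F$. If that value is a letter, the term of the actual window is true. So the update at cell $k$ is correct at every step. ∎

**Corollary 18 (Prescribed Convergence Time).** *From a process one can compute an admissible ruleset with the following properties for $\mathrm{TB}=2k\ge4$.*

1. *If $\tau(k)<\infty$, the period divides the modulus, and the convergence time is at least $\tau(k)$ and at most $O(\tau(k)+k^2)$.*
2. *If the process is eventually constant, the period divides the modulus and the convergence time is $O(k^2)$.*

*Proof.* Apply Proposition 11 to the program above. Step $i$ occurs in round $j_0+d_0+i$, and $0\le j_0+d_0=O(k^2)$.

In case 1, Lemma 17(b) and Proposition 11(b) give the statement about the period and the upper bound. The outcome of the heap that holds $K$ at step $\tau(k)$ differs from the outcomes of all later heaps in its residue class. This heap has size at least $\tau(k)$, and it cannot lie in the periodic part.

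In case 2, let the process be constant from step $h$. If $\tau(k)<\infty$, then $\tau(k)\le h$ and case 1 applies. Otherwise the run is constant from step $\max(h,k+1)$, by Lemma 17(a) and (11), and we use Proposition 11(b). ∎

### 3.5 Proofs of the Lower Bounds

*Proof of Theorem 7.* We use a binary counter. Each letter holds a bit and a carry, and $w_1$ has bit 0 and carry 0. The first cell receives a carry at every step. Any other cell receives the present carry of its left neighbor.

A cell with bit $b$ that receives $\gamma$ gets the bit $b\oplus\gamma$ and the carry $b\wedge\gamma$. A blank that receives a carry becomes the last letter, with bit 1 and carry 0. The last letter drops its flag when its present carry is 1. This is a process, and its rule ignores the right neighbor.

By induction on $d$, cell $d$ has carry 1 exactly at the steps $2^{d+1}j+d+1$ with $j\ge1$. Hence $\tau(k)=2^k+k+1$, and Corollary 18 gives the second ruleset.

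For the first ruleset, delete $K$ and apply Proposition 11. The bit in cell $k$ eventually changes once every $2^k$ steps, so its least eventual period is $2^{k+1}$. By Lemma 17(c), this bit is a function of the outcomes at the heaps $x_R+jm$. If $\pi$ is the period of the game, then these outcomes eventually repeat when $j$ increases by $\pi$. Thus $2^{k+1}$ divides $\pi$. ∎

*Proof of Theorem 8.* (1) Lemma 2 computes all outcomes up to heap $x$ in time polynomial in $x$ and $\mathrm{TB}$. So the problem is in EXPTIME.

Fix an EXPTIME-complete set $A$ of positive integers, written in binary. Take a machine that decides $z=1,2,\dots$ in turn and, when $z\in A$, puts a permanent mark in cell $z$ on a separate track. Make it spend at least $d^3$ steps on the cells already in use before it first enters cell $d$. Then $\tau(k)\ge k^3$. The delay is polynomial, so the mark for $z$ is settled by step $h(z)=2^{q(|z|)}$, where $|z|$ is the binary length and $q$ is a fixed polynomial.

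Add to the program a register $Y$, whose update is the disjunction of the $X_\lambda$ over marked letters, and apply Proposition 11. Given $z$, put $k=h(z)+z+5$. Round $k^3$ holds step $i=k^3-j_0-d_0$, and
$$k\le k^3-2(k+1)^2-k\le i\le\tau(k).$$
In particular, $i-1\ge\max(h(z),z)$. By Lemma 17(a), applied at step $i-1$,
$$z\in A\iff\hat\nu_{k+z}(x_Y+k^3m)>zW+\rho_Y\qquad\text{for }\mathrm{TB}=2k.$$
All these numbers can be computed from $z$ in polynomial time.

(2) Build a machine that works in stages $j=1,2,\dots$, using exactly $j$ cells in stage $j$. In that stage it counts to $2^j$ on one track, and simulates the first $j-1$ steps of $Z$ on another. It stops if it sees $Z$ halt.

If $Z$ halts, the resulting process is eventually constant. Otherwise $2^k\le\tau(k)<\infty$ for every $k$. Corollary 18 gives both conclusions. ∎

## 4 Discussion

For modular rulesets in $\mathcal U$, the worst period and the worst convergence time are both $2^{\Theta(\mathrm{TB})}$ along even budgets. The bounded outcomes of the unitary game survive in this class, by Lemma 4. Its bounded period and quadratic convergence do not. A proof of polynomial convergence for a family of rulesets must therefore use more than property $\mathcal U$ and finiteness of the rule.

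Our lower bounds have two restrictions. First, the subtraction set varies with the heap size, and the rule has an exceptional initial segment, which puts the two references one move out of phase. We make no claim about BCS with a single subtraction set. Second, the budget is even. The rulesets are in $\mathcal U$ for odd budgets too, but Lemma 9(ii,iii) and the start at cell 0 use the equal partition of the money. We leave open whether one ruleset can have exponential convergence time for all large odd budgets as well.

The moduli that we construct are large. It would be interesting to know the smallest modulus that permits superpolynomial convergence, and whether two moves from each heap suffice.
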